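# Pure versus True Interactions in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reluctant interaction screening fits the main effects first and then ranks each interaction by a one-dimensional likelihood fit. Its targets are called pure interactions. We ask what they reveal about the true interactions when the covariates are independent, in which case the two coincide in linear models. For logistic regression the answer is almost nothing. Two nonzero vectors can occur as the true and the screening coefficients if and only if they have the same nonzero sign in at least one coordinate. This holds even for i.i.d. covariates that are arbitrarily close to normal. Among all generalized linear models with canonical link we find exactly three behaviors: the screen detects interactions pair by pair (Gaussian), between groups of variables (Poisson), or only globally (all other families). Although the population screen can lose all true interactions but one, it never loses a variable. For bounded designs, this leads to a one-pass algorithm that retains all sufficiently large true interactions, with no accuracy requirement on the main-effects fit.

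**Keywords:** interaction screening, generalized linear models, reluctance principle, model misspecification

## 1 Introduction

A screening method for interactions has to judge each candidate without fitting the others, so its population target need not be the true coefficient vector. The `sprinter` method of Lu & Yu (2024) makes this explicit for generalized linear models (GLMs). It aims at the *pure interactions*, which are the products that remain correlated with the response after the best main-effects fit. Lu and Yu note that a true interaction need not be pure, and they point out that little is lost when the main effects already capture it.

With independent centered covariates, every interaction is orthogonal to all main effects and to all other interactions. One would then expect pure and true interactions to agree. Related work falls into three groups:

- Reluctant and conditional screening: Barut et al. (2016), Yu et al. (2019), Huang et al. (2025), and Echarghaoui & Tibshirani (2025). The last paper notes that its target is the true support in linear models with independent Gaussian covariates.
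- Nonlinear links: Gail et al. (1984) single out linear and exponential regressions as those in which omitted covariates do not bias a randomized treatment effect. Ai & Norton (2003) observe that an interaction can have different signs on the logit and probability scales.
- Logistic interaction graphs: Xu et al. (2016) recover the graph from pairwise marginal statistics, and they exhibit a non-edge whose statistic is nonzero. Shanmugam et al. (2017) find the active variables in linear time.

The guarantees in the last group are the closest to ours. They concern binary covariates and rest on one of two restrictions:

1. The graph is acyclic, with main effects counted as edges to an extra vertex.
2. The coefficients avoid an exceptional set, and the covariates are biased away from fair coins.

In this paper we ask which relations between pure and true interactions hold without such restrictions. The contributions and the plan are as follows:

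1. In Section 2 we determine all pairs of true and screening coefficient vectors that occur in logistic regression (Theorem 1). We then determine, for every GLM and every fixed independent design, the sets of pairs on which the screen detects whether an interaction is present (Theorem 2).
2. In Section 3 we show that the screen identifies the active variables for all parameter values (Theorem 3), and we modify `sprinter` to use this.
3. In Section 4 we give finite-sample guarantees for the true interactions under the modified algorithm (Theorem 4).

## 2 Pure and true interactions

Let $p\ge2$, let $\mathcal E$ be the set of two-element subsets of $[p]$, and let $q=|\mathcal E|$. Write $z_e(x)=\prod_{j\in e}x_j$, $Z_e=z_e(X)$ and $Z=(Z_e)_{e\in\mathcal E}$. Given $X$, the response has density $\exp\{y\theta^*-b(\theta^*)\}$ with respect to a fixed measure, where
$$\theta^*=\alpha^*+X^T\beta^*+Z^T\gamma^*.\tag{1}$$
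The function $b$ is smooth, with $b''>0$, on the interior $\Theta$ of the natural parameter space.

Unlike Lu & Yu (2024), we include an intercept and omit squares. Screening the squares as well would not change any quantity defined below.

### 2.1 Reluctant screening with independent covariates

Let $\ell(\theta,y)=b(\theta)-\theta y$ and $\mathcal R(\theta)=\mathrm E\,\ell(\theta,Y)$. The main-effects fit $\theta^M=\alpha^M+X^T\beta^M$ minimizes $\mathcal R$ over affine functions of $X$. The screening coefficient $\gamma_e^M$ minimizes $t\mapsto\mathcal R(\theta^M+tZ_e)$. By strict convexity, they are characterized by
$$\mathrm E\big[\{b'(\theta^*)-b'(\theta^M)\}(1,X^T)\big]=0,\tag{2}$$
$$\mathrm E\big[\{b'(\theta^*)-b'(\theta^M+\gamma_e^MZ_e)\}Z_e\big]=0.\tag{3}$$
The conditional covariance $\mathrm{Cov}_L(Y,Z_e\mid X)$ of Lu and Yu is
$$C_e=\mathrm E\big[\{b'(\theta^*)-b'(\theta^M)\}Z_e\big].$$
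We call $e$ *true* if $\gamma_e^*\ne0$ and *pure* if $C_e\neq0$. The `sprinter` algorithm ranks the pairs by estimates of $|\gamma_e^M|$. The following condition is assumed throughout.

**Condition 1.** The $X_j$ are independent, with mean zero and variance one. Either they are bounded, or $\Theta=\mathbb R$ and $b'',b''',b''''$ are bounded.

The second alternative covers linear and logistic regression. When $\Theta=\mathbb R$, the minimizers exist, because $\mathcal R(\theta)-\mathcal R(\theta^*)$ is an expected Bregman divergence and tends to infinity along every ray. When $\Theta\ne\mathbb R$, we consider only parameters for which (2) and (3) are solvable with all predictors in a compact subset of $\Theta$. For each $\alpha^*\in\Theta$, the implicit function theorem shows that these include all small $(\beta^*,\gamma^*)$.

**Proposition 1.**

- S1. $\gamma_e^M$ and $C_e$ have the same sign.
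- S2. If $\gamma^*=0$, then $C=0$. Otherwise $\sum_e\gamma_e^*C_e>0$.
- S3. If $0<m\le b''\le M$ on an interval containing the ranges of $\theta^*$ and $\theta^M$, then
$$\Big\|\gamma^*-\frac{2C}{M+m}\Big\|_2\le\frac{M-m}{M+m}\|\gamma^*\|_2.$$

*Proof.* See Appendix A.1.

Thus, if there is any true interaction, at least one of them is pure and has the correct sign.

### 2.2 Pure interactions in logistic regression

Our main result is that logistic regression obeys no other constraint. Call $(\gamma,g)\in\mathbb R^q\times\mathbb R^q$ *compatible* if $\gamma_eg_e>0$ for at least one $e$.

**Theorem 1.** Let $b(\theta)=\log(1+e^\theta)$.

- S1. In every model, either $\gamma^*=\gamma^M=0$ or $(\gamma^*,\gamma^M)$ is compatible.
- S2. Let $(\gamma^1,g^1),\dots,(\gamma^k,g^k)$ be compatible pairs, and let $0<\epsilon<1$. There is a finite normal mixture
$$\mu=(1-\epsilon)N(0,1)+\epsilon\mu_1$$
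with mean zero and variance one, and there are $\beta^1,\dots,\beta^k\in\mathbb R^p$, with the following property. If the $X_j$ are i.i.d. with law $\mu$, then for each $i$ the model $\theta^*=X^T\beta^i+Z^T\gamma^i$ has $\alpha^M=0$ and
$$\gamma^M=g^i.$$

*Proof.* See Appendix A.2.

Both vectors are prescribed exactly, including their magnitudes. Since $\alpha^*=\alpha^M=0$, statement S2 also holds in the intercept-free formulation of Lu and Yu. Suitable choices of the $g^i$ give the following consequences.

**Corollary 1.** In logistic regression with i.i.d. covariates:

- S1. Two nonempty sets of pairs can be the true and the pure interactions of one model if and only if they intersect.
- S2. For every $\gamma^*\ne0$ there is one covariate law under which all $q!$ strict rankings of the $|\gamma_e^M|$ occur as $\beta^*$ varies. In particular, every true interaction can rank below every other pair.

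By Theorem 1 of Lu & Yu (2024), refitting the main effects for each candidate gives the same zero pattern as $\gamma^M$. So this more expensive screen does not avoid statement S1.

The mechanism is as follows. With large main effects, only observations near a hyperplane contribute to (2) and (3). Independent variables that are conditioned to lie on a hyperplane can have an essentially arbitrary joint law there. The theorem then reduces to showing that a certain family of score vectors positively spans the whole space. Obtaining all rankings from the surjectivity of a linear map is in the spirit of Saari (1989).

The construction uses large predictors, and Proposition 1(S3) shows that predictors of small range would not suffice. It also adapts the design to the given pairs, which is unavoidable when $p\ge4$. Indeed, for fixed $\mu$ and $\gamma^*$, the vector $\gamma^M$ is a $C^1$ function of $p+1<q$ parameters, so its range has measure zero.

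### 2.3 An application to three fair coins

A true interaction can also be missed under the simplest design, and the loss can matter for prediction. Let $X_1,X_2,X_3$ be independent uniform signs. For $c,d>0$, consider the logistic model
$$\theta^*=\beta(X_2+X_3)+(c+d)X_1X_2+cX_1X_3,\qquad \cosh2\beta=\frac{\sinh(2c+d/2)}{\sinh(d/2)},\quad\beta>0.\tag{4}$$
For example, $c=d=1$ gives $\beta\approx1.57$.

**Proposition 2.** In model (4), the only pure interaction is $X_1X_2$. Let $\theta^P$ minimize $\mathcal R$ over the span of $1,X_1,X_2,X_3,X_1X_2$. For each $d\le1$ and all sufficiently large $c$,
$$\frac{\mathcal R(\theta^M)-\mathcal R(\theta^P)}{\mathcal R(\theta^M)-\mathcal R(\theta^*)}\le8d.$$

*Proof.* See Appendix A.3.

Refitting with all pure interactions can therefore recover an arbitrarily small share of the deviance due to interactions. In the convention of Xu et al. (2016), the graph of (4) is a single four-cycle.

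### 2.4 A trichotomy for GLMs

Now fix the family and the law of $X$. Call $F\subseteq\mathcal E$ *faithful* if, for all parameter values,
$$F\text{ contains a pure interaction}\iff F\text{ contains a true interaction}.\tag{5}$$
A *multicut* is the set of all pairs that join different blocks of some partition of $[p]$. The variance function $V$ is defined by $b''=V(b')$.

**Theorem 2.** Let $p\ge3$, and fix any design satisfying Condition 1.

- S1. If $V$ is constant (the Gaussian case), then $\gamma^M=\gamma^*$ and every set is faithful.
- S2. If $V$ is affine and nonconstant (the Poisson case), the faithful sets are exactly the multicuts. Moreover, for every $A\subseteq[p]$,
$$\sum_{j\in A,\;k\notin A}\gamma^*_{jk}C_{jk}\ge0,\tag{6}$$
with equality only if all the $\gamma_{jk}^*$ in the sum vanish.
- S3. If $V$ is not affine, the only faithful sets are $\emptyset$ and $\mathcal E$.

If $F$ is not faithful, then each implication in (5) fails at parameters with arbitrarily small $\beta^*$ and $\gamma^*$.

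*Proof.* See Appendix A.4.

In Poisson regression, the true graph and the pure graph thus have the same connected components. By (6), the correctly signed true edges contain a spanning tree of each component.

Statement S3 covers the binomial, gamma and negative binomial families with canonical link. It includes logistic regression with exactly normal covariates, which is the design simulated by Lu and Yu. The two exceptional links are those of Gail et al. (1984), but here they behave differently from each other.

## 3 Closing the `sprinter` screen over its variables

One feature of the true model is visible in every family. Define
$$\mathcal V^*=\mathrm{supp}(\beta^*)\cup\bigcup_{e:\gamma_e^*\ne0}e,\qquad \mathcal V^M=\mathrm{supp}(\beta^M)\cup\bigcup_{e:\gamma_e^M\ne0}e.$$

**Theorem 3.** Under Condition 1, $\mathcal V^M=\mathcal V^*$ for all parameter values.

*Proof.* See Appendix A.5.

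The proof applies, one variable at a time, a monotonicity argument familiar from threshold functions (Chow 1961, Gotsman & Linial 1994). The theorem suggests using the selected pairs only to name variables, and then forming all pairs among those variables. Fan et al. (2016) and Shanmugam et al. (2017) use such a step after different screens.

From now on we index all terms by sets $e\subseteq[p]$ with $|e|\le2$, so that $Z_\emptyset=1$ and $Z_{\{j\}}=X_j$. Write $\theta_\vartheta=\sum_e\vartheta_eZ_e$ and $\theta^*=\theta_{\vartheta^*}$. Let $\mathbb P_n$ denote the average over $n$ i.i.d. observations.

> **Algorithm 1** (closed `sprinter`)
>
> **Require:** a radius $R$, a threshold $\eta$ and a penalty level $\lambda$.
>
> **Step 1.** Compute any main-effects fit $\hat\theta=\hat\alpha+X^T\hat\beta$ with $|\hat\alpha|+\|\hat\beta\|_1\le R$.
>
> **Step 2.** For $1\le|e|\le2$, compute $\hat\gamma_e=\arg\min_t\mathbb P_n\ell(\hat\theta+tZ_e,Y)$, allowing the values $\pm\infty$.
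>
> **Step 3.** Set $\hat{\mathcal V}=\mathrm{supp}(\hat\beta)\cup\bigcup\{e:|\hat\gamma_e|>\eta\}$, and retain all pairs in $\hat{\mathcal V}$.
>
> **Step 4.** Return a minimizer $\hat\vartheta$ of $\mathbb P_n\ell(\theta_\vartheta,Y)+2\lambda\|\vartheta\|_1$, subject to $\|\vartheta\|_1\le R$ and $\vartheta_e=0$ for $e\not\subseteq\hat{\mathcal V}$.

Like `sprinter`, the algorithm scans the $q$ candidates once. The final fit involves $O(|\hat{\mathcal V}|^2)$ terms.

## 4 Theoretical analysis

The finite-sample guarantee needs a boundedness assumption.

**Condition 2.** $\Theta=\mathbb R$, $|X_j|\le K$ for all $j$, $\|\vartheta^*\|_1\le R$, and $\vartheta^*$ has at most $s$ nonzero entries.

**Theorem 4.** Under Conditions 1 and 2, there are positive constants $c_0,\dots,c_4$, depending only on $(b,K,R)$, with the following property. Let $0<\delta<1$ and $\epsilon_n=\sqrt{\log(p/\delta)/n}\le c_0$. Take $\eta=c_1\epsilon_n$ and $\lambda=c_2\epsilon_n$. With probability at least $1-\delta$, simultaneously for all fits allowed in Step 1:

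- S1. $\hat{\mathcal V}\subseteq\mathcal V^*\cup\mathrm{supp}(\hat\beta)$, and hence $|\hat{\mathcal V}|\le2s+\|\hat\beta\|_0$.
- S2. If all nonzero entries of $\beta^*$ and $\gamma^*$ exceed $c_3\epsilon_n$ in absolute value, then $\mathcal V^*\subseteq\hat{\mathcal V}$, so every true interaction is retained.
- S3. With no lower bound on the coefficients, $\|\hat\vartheta-\vartheta^*\|_2\le c_4\sqrt s\,\epsilon_n$.

*Proof.* See Appendix A.6.

No hierarchy, acyclicity, genericity or sample splitting is needed. The rate in S3 is the usual one for a lasso fitted on all pairs (van de Geer 2008).

For coefficients of size $n^{-\kappa}$, statement S2 allows $\log p=o(n^{1-2\kappa})$, however inaccurate Step 1 is. In contrast, Theorem 3 of Lu & Yu (2024) concerns pure interactions and requires a Step 1 error below $n^{-\kappa}$. Their theorem does allow dependent and unbounded covariates, which Theorem 4 does not.

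## 5 Conclusion

Independence of the covariates makes pure and true interactions agree only in linear models. In Poisson regression it preserves the connected components of the interaction graph. In logistic regression it guarantees one correct sign and no other relation between the two coefficient vectors. In every family, the screen together with the main-effects fit identifies the active variables.

Two questions remain open. We have not determined all attainable pairs $(\gamma^*,\gamma^M)$ in Poisson regression. The proof of Theorem 1 also gives no useful bound on the size of the main effects that a given pair requires.

# Appendices

Appendix A proves the results in the order in which they were stated. Appendix B contains three lemmas.

## A Main proofs

### A.1 Proof of Proposition 1

By (3), $C_e=\mathrm E[\{b'(\theta^M+\gamma_e^MZ_e)-b'(\theta^M)\}Z_e]$. Since $b'$ is strictly increasing, S1 follows.

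For a bounded positive weight $w(X)$, let $\tilde Z_e$ be the residual of $Z_e$ after $w$-weighted projection on the affine functions of $X$. Put $J_w=\mathrm E[w\tilde Z\tilde Z^T]$, so that
$$a^TJ_wa=\min_{h\text{ affine}}\mathrm E\big[w\,(a^TZ-h(X))^2\big].$$
The variables $1$, $X_j$ and $Z_e$ ($e\in\mathcal E$) are orthonormal. Hence $J_w$ is positive definite, and its spectrum lies in $[m,M]$ when $m\le w\le M$.

Take $w=\int_0^1b''(\theta^M+t(\theta^*-\theta^M))\,dt$. Equation (2) says that $\theta^*-\theta^M$ is $w$-orthogonal to the affine functions. It therefore equals $\tilde Z^T\gamma^*$, and
$$C=J_w\gamma^*.\tag{7}$$
This gives S2 and S3. ∎

### A.2 Proof of Theorem 1

Statement S1 follows from Proposition 1. We prove S2, writing $\sigma=b'$.

**Step 1: the equations to be solved.** Choose distinct vectors $u^1,\dots,u^k\in\mathbb R^p$, each with positive, strictly increasing entries that sum to one. Fix $i$ and drop it from the notation.

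Let $H=u^\perp$. For $e=\{j,l\}$ with $j<l$, let $\xi^e\in H$ have $j$th entry $u_l$, $l$th entry $-u_j$, and all other entries zero. Then $z_f(\xi^e)\ne0$ if and only if $f=e$, for $f\in\mathcal E$. Choose $e_0$ with $\gamma_{e_0}g_{e_0}>0$, and put $\xi=\xi^{e_0}$. Define
$$r(x)=\xi^Tx+\gamma^Tz(x),\qquad\rho(x,t)=\sigma(t+r(x))-\sigma(t),$$
$$\Phi(x,t)=\Big(\rho t,\ \rho,\ \rho x_1,\dots,\rho x_{p-1},\ \big(\{\sigma(t+r)-\sigma(t+g_ez_e)\}z_e\big)_{e\in\mathcal E}\Big)\in\mathbb R^{p+1+q}.$$

It suffices to find $\mu$ and $L>0$ such that
$$\mathrm E\,\Phi^i(X,LX^Tu^i)=0\qquad\text{for all }i.\tag{8}$$
To see this, take $\beta=Lu+\xi$, so that $\theta^*=LX^Tu+r(X)$. The functions $Lx^Tu,1,x_1,\dots,x_{p-1}$ span the affine functions. Thus (8) gives (2) with $\theta^M=LX^Tu$, and it gives (3) with $\gamma^M=g$.

We record two properties of $\Phi$. If $|t|\le2|r|$, then $|\rho t|\le2|r|$, and otherwise $|\rho|\le e^{-|t|/2}$. It follows that
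$$\sup_t\|\Phi(x,t)\|\le\mathrm{const}\cdot(1+\|x\|^2),\qquad\Phi(x,t)\to0\ \text{ as }|t|\to\infty,\tag{9}$$
where the convergence is uniform for bounded $x$.

**Step 2: choice of points.** By Lemma 1, for each $i$ there are finitely many $(x^{ia},t^{ia})\in H^i\times\mathbb R$ whose images under $\Phi^i$ positively span $\mathbb R^{p+1+q}$. Positive spanning means that
$$\min_{\|v\|=1}\max_av^T\Phi^i(x^{ia},t^{ia})>0,$$
so it survives small perturbations of the points.

Give the number $x_j^{ia}$ the *label* $(i,a,j)$. Add three auxiliary labels, with values $y_1,y_2,y_3$ near $-2,0,2$. By Lemma 2, we can perturb the $x^{ia}$ within $H^i$, and perturb the $y_l$, so that the following holds:

(∗) The values of a $p$-tuple of labels form a point of $H^i$ only if the tuple is $((i,a,1),\dots,(i,a,p))$ for some $a$.

Define a linear map of the weights $\pi=(\pi_{ia})$ by
$$T\pi=\Big(\sum_a\pi_{ia}\Phi^i(x^{ia},t^{ia})\Big)_{i\le k}.$$
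It maps the nonnegative orthant onto the whole target space. Write $-T\mathbf 1=T\pi'$ with $\pi'\ge0$. Then $\pi^0=\mathbf 1+\pi'$ is strictly positive and $T\pi^0=0$. Let $S$ be a linear right inverse of $T$. Choose a closed ball $B$ about the origin so small that all vectors in $\Pi=\pi^0+SB$ are strictly positive.

**Step 3: the covariate law.** For $\pi\in\Pi$, $L\ge1$ and $\omega>0$, let $\mu_1$ have one normal component for each label:

- The label $(i,a,j)$ carries $N(x_j^{ia}+t^{ia}/L,\;L^{-4})$, with weight $\omega\pi_{ia}^{1/p}$.
- The auxiliary labels carry $N(y_l,L^{-4})$, with the weights that give $\mu_1$ total mass one, mean zero and second moment one.

The auxiliary weights solve a nonsingular Vandermonde system and are continuous in $\pi$. At $y=(-2,0,2)$, $\omega=0$ and $L=\infty$, they equal $(1/8,3/4,1/8)$. Having taken $y$ close enough to $(-2,0,2)$, we fix $\omega$ so small that they are positive for all $\pi\in\Pi$ and all large $L$.

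With $X$ drawn from $\mu^{\otimes p}$, where $\mu=(1-\epsilon)N(0,1)+\epsilon\mu_1$, set
$$F_L(\pi)=(\epsilon\omega)^{-p}\big(\mathrm E\,\Phi^i(X,LX^Tu^i)\big)_{i\le k}.$$

**Step 4: the limit $L\to\infty$.** Condition on the mixture components from which the $p$ coordinates are drawn. There are finitely many such tuples. Their probabilities are continuous in $\pi$, and the conditional expectations do not depend on $\pi$.

Given a tuple, represent $X$ as its mean plus a diagonal matrix times one fixed $G\sim N(0,I_p)$. Then $\|X\|\le\mathrm{const}+\|G\|$, and $X$ converges almost surely as $L\to\infty$. For fixed $i$ there are three cases.

1. The tuple contains the component $N(0,1)$. Then $X^Tu^i$ converges to a nondegenerate normal variable, so $|LX^Tu^i|\to\infty$ almost surely.
2. The tuple consists of labels, but it is not of the form in (∗). Then $X^Tu^i$ converges to a nonzero constant, and again $|LX^Tu^i|\to\infty$.
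3. The tuple is $((i,a,1),\dots,(i,a,p))$, which has probability $(\epsilon\omega)^p\pi_{ia}$. Then $X\to x^{ia}$ and $LX^Tu^i=t^{ia}+G^Tu^i/L\to t^{ia}$.

By (9) and dominated convergence, the first two cases contribute nothing in the limit. Hence the continuous maps $F_L$ converge to $T$ uniformly on $\Pi$.

For large $L$, the map $v\mapsto v-F_L(\pi^0+Sv)$ therefore sends $B$ into $B$. By Brouwer's theorem it has a fixed point. At that point $F_L$ vanishes, which is (8). ∎

### A.3 Proof of Proposition 2

Put $\tau=\tanh(d/2)$, $P_\pm=\sigma(2\beta\pm(2c+d))$ and $\bar P=(P_++P_-)/2$. The choice of $\beta$ gives
$$P_+-P_-=\frac{\sinh(2c+d)}{\cosh2\beta+\cosh(2c+d)}=\tau.$$
Let $\bar\theta=\tfrac12\mathrm{logit}(\bar P)(X_2+X_3)$. Checking the cases $X_2=X_3$ and $X_2\ne X_3$ shows that
$$\sigma(\theta^*)-\sigma(\bar\theta)=\tfrac\tau2X_1X_2$$
at all eight points. By (2), $\theta^M=\bar\theta$. Hence $C_{12}=\tau/2$ and $C_{13}=C_{23}=0$.

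To bound the numerator, let $\theta$ be an affine function plus $tX_1X_2$. With $D(x,y)=b(x)-b(y)-b'(y)(x-y)\ge0$, we have
$$\mathcal R(\theta^M)-\mathcal R(\theta)=t\tau/2-\mathrm E\,D(\theta,\theta^M).$$
On the event $\{X_2\ne X_3\}$, which has probability $1/2$, we have $\theta^M=0$ and $D(\theta,0)=\log\cosh(\theta X_1X_2/2)$. The conditional mean of $\theta X_1X_2$ on this event is $t$. Jensen's inequality gives
$$\mathcal R(\theta^M)-\mathcal R(\theta)\le\tfrac12\{t\tau-\log\cosh(t/2)\}\le2\tau^2.$$
The last step uses $2\tau<1$ and the fact that, for $|x|<1$,
$$\sup_v\{xv-\log\cosh v\}=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}\le x^2.$$

To bound the denominator, keep only the event $\{X_2=X_3,\ X_1=1\}$. This gives
$$\mathcal R(\theta^M)-\mathcal R(\theta^*)\ge\tfrac14\mathrm{KL}\big(\mathrm{Ber}(P_+)\,\|\,\mathrm{Ber}(P_+-\tau/2)\big).$$
As $c\to\infty$ we have $P_+\to1$, so the right side tends to $-\frac14\log(1-\tau/2)>\tau/8$. For large $c$ the ratio is thus at most $16\tau\le8d$. ∎

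### A.4 Proof of Theorem 2

**Statement S1.** Here $b''$ is constant. By (7), $C=b''\gamma^*$, and by (3), $C=b''\gamma^M$.

**Statement S2.** Since $(\log b'')'=V'(b')$ is a nonzero constant $\kappa$, we have $b'(\theta)=a_1e^{\kappa\theta}/\kappa+a_2$ with $a_1>0$. Passing to the predictor $\kappa\theta$ and the mean function $\exp$ multiplies $\gamma^*$ by $\kappa$ and $C$ by $\kappa/a_1$. So we may assume $b'=\exp$. By Condition 1, the covariates are bounded.

Let $\nu$ and $\nu^M$ be the law of $X$ tilted by $e^{\theta^*}$ and $e^{\theta^M}$, respectively. By (2), they have the same normalizing constant and the same means. Since $\nu^M$ is a product measure,
$$C_{jk}=\mathrm E[e^{\theta^*}]\,\mathrm{Cov}_\nu(X_j,X_k).\tag{10}$$

To prove (6) we use duplicate variables, as in Ginibre (1970). Let $X,X'$ be independent with law $\nu$, and put
$$W=\sum_{j\in A,\;k\notin A}\gamma^*_{jk}(X_j-X_j')(X_k-X_k').$$
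Exchanging $X_A$ with $X_A'$ preserves the untilted product law. It sends $W$ to $-W$ and lowers $\theta^*(X)+\theta^*(X')$ by $W$. Hence $\mathrm EW=-\mathrm E[We^{-W}]$, and
$$4\sum_{j\in A,\;k\notin A}\gamma^*_{jk}\mathrm{Cov}_\nu(X_j,X_k)=2\,\mathrm EW=\mathrm E[W(1-e^{-W})]\ge0.$$
Equality forces $W=0$ almost surely. Under the untilted law, which has the same null sets, the second moment of $W$ is $4\sum(\gamma^*_{jk})^2$. This proves (6) and its equality case.

Let $F$ be a multicut. If $C_F=0$, then (6), applied to each block, gives $\gamma_F^*=0$. If $\gamma^*_F=0$, then the blocks are independent under $\nu$, and (10) gives $C_F=0$. So $F$ is faithful.

If $F$ is not a multicut, then the relation "$j=k$ or $\{j,k\}\notin F$" is not transitive. After relabeling, $\{1,2\},\{1,3\}\notin F$ and $\{2,3\}\in F$. Take
$$\theta^*=\varepsilon X_1(X_2+X_3)+t\varepsilon^2X_2X_3,\qquad-2\le t\le0.$$
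Every other pair in $F$ contains an index above 3, so it is neither true nor pure. Expanding the exponential gives, uniformly in $t$,
$$C_{23}=(1+t)\varepsilon^2+O(\varepsilon^3).$$
For small $\varepsilon$, the choice $t=0$ makes $\{2,3\}$ pure but not true. By the intermediate value theorem, some $t\in(-2,0)$ makes it true but not pure.

**Statement S3.** The sets $\emptyset$ and $\mathcal E$ are faithful by Proposition 1. For any other $F$, some $e\in F$ and $f\notin F$ share an index, because the line graph of a complete graph is connected. Relabel so that $e=\{1,2\}$ and $f=\{1,3\}$.

Since $V$ is not affine, there is $\alpha\in\Theta$ with $(\log b'')''(\alpha)\ne0$. Put $\theta^0=\alpha+\varepsilon(X_2+X_3)$, $w=b''(\theta^0)$ and $J=J_w$. The weight does not involve $X_1$, so $\tilde Z_{1j}=X_1(X_j-\mathrm E[wX_j]/\mathrm Ew)$ for $j=2,3$. Therefore
$$J_{ef}=\mathrm E[wX_2X_3]-\frac{\mathrm E[wX_2]\,\mathrm E[wX_3]}{\mathrm Ew}.$$

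Because the covariates are independent and centered, we may replace $w$ in the first term by
$$b''(\alpha+\varepsilon X_2+\varepsilon X_3)-b''(\alpha+\varepsilon X_2)-b''(\alpha+\varepsilon X_3)+b''(\alpha),$$
which is bounded by a constant times $\varepsilon^2|X_2X_3|$. Dominated convergence gives $\mathrm E[wX_2X_3]=\varepsilon^2b''''(\alpha)+o(\varepsilon^2)$. Similarly, $\mathrm E[wX_j]=\varepsilon b'''(\alpha)+o(\varepsilon)$ for $j=2,3$. Hence
$$J_{ef}=\varepsilon^2b''(\alpha)(\log b'')''(\alpha)+o(\varepsilon^2).$$
Fix a small $\varepsilon$ for which $J_{ef}\ne0$.

Now let $\theta^*=\theta^0+Z^T\gamma^*$. By the implicit function theorem applied to (2), $C$ is a $C^1$ function of $\gamma^*$ near zero. By (7), its derivative at zero is $J$. Set $\gamma_f^*=t$, and set the other coordinates outside $F$ to zero.

If $\gamma_F^*=0$, then $C_e=tJ_{ef}+o(t)\ne0$ for small $t\ne0$. So $F$ contains a pure interaction and no true one.

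On the other hand, $J_{FF}$ is invertible, so the equation $C_F=0$ has a solution
$$\gamma_F^*=-tJ_{FF}^{-1}J_{Ff}+o(t).$$
This is nonzero for small $t\ne0$. So $F$ contains a true interaction and no pure one. ∎

### A.5 Proof of Theorem 3

Let $U_j=\sum_{e\ni j}\vartheta^*_eZ_e$, where the sum includes $e=\{j\}$. The function $\theta^*-U_j=\mathrm E[\theta^*\mid X_{-j}]$ does not involve $X_j$, and $\mathrm E[U_j\mid X_{-j}]=0$. Hence
$$\sum_{e\ni j}\vartheta_e^*\,\mathrm E[YZ_e]=\mathrm E\big[\{b'(\theta^*)-b'(\theta^*-U_j)\}U_j\big].\tag{11}$$
The right side is positive whenever $j\in\mathcal V^*$.

Suppose $j\notin\mathcal V^M$. For every $e\ni j$ we have $\mathrm E[YZ_e]=\mathrm E[b'(\theta^M)Z_e]$, by (2) if $e=\{j\}$ and by $C_e=0$ otherwise. This expectation is zero, because $\theta^M$ does not involve $X_j$. By (11), $j\notin\mathcal V^*$.

Conversely, suppose $j\notin\mathcal V^*$. Then $X_j$ is independent of $(Y,X_{-j})$. By Jensen's inequality, replacing $\beta_j^M$ by zero does not increase $\mathcal R$, so $\beta_j^M=0$ by uniqueness. Now neither $\theta^*$ nor $\theta^M$ involves $X_j$, so $C_e=0$ for every pair $e\ni j$. Thus $j\notin\mathcal V^M$. ∎

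### A.6 Proof of Theorem 4

We have $|Z_e|\le K^2$ for all $e$. Let $0<m\le M$ be lower and upper bounds for $b''$ on $[-(R+1)K^2,(R+1)K^2]$. Take $c_2$ from Lemma 3, set $\eta=2\lambda/m$, and decrease $c_0$ so that $\eta\le1$. We work on the event of Lemma 3. Expectations below are over a new observation, with the estimates held fixed.

Let $S_e=\mathbb P_n[\{Y-b'(\hat\theta)\}Z_e]$. The function $t\mapsto\mathbb P_n[\{Y-b'(\hat\theta+tZ_e)\}Z_e]$ is strictly decreasing. On $[-1,1]$ its slope lies between $-MK^4$ and $-m/2$. Therefore
$$|S_e|\le\lambda\ \Longrightarrow\ |\hat\gamma_e|\le\eta\ \Longrightarrow\ |S_e|\le MK^4\eta.\tag{12}$$
If $j\in e$ and $\hat\beta_j=0$, then $\mathrm E[b'(\hat\theta)Z_e]=0$, and Lemma 3 gives
$$|S_e-\mathrm E[YZ_e]|\le\lambda.\tag{13}$$

**Statement S1.** Let $j\notin\mathcal V^*\cup\mathrm{supp}(\hat\beta)$. Then $\mathrm E[YZ_e]=0$ for all $e\ni j$. By (12) and (13), no such $e$ is selected.

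**Statement S2.** Let $j\notin\hat{\mathcal V}$. By (12) and (13), $|\mathrm E[YZ_e]|\le\lambda+MK^4\eta$ for all $e\ni j$. Define $c_3$ by $\lambda+MK^4\eta=mc_3\epsilon_n$. The right side of (11) is at least $m\,\mathrm EU_j^2$, so
$$\sum_{e\ni j}(\vartheta_e^*)^2\le c_3\epsilon_n\sum_{e\ni j}|\vartheta_e^*|.\tag{14}$$
Under the hypothesis of S2, this forces $j\notin\mathcal V^*$.

**Statement S3.** Let $\vartheta^0$ agree with $\vartheta^*$ on the sets $e\subseteq\hat{\mathcal V}$ and vanish elsewhere. Let $s_j$ count the nonzero $\vartheta_e^*$ with $e\ni j$. For $j\notin\hat{\mathcal V}$, the Cauchy–Schwarz inequality shows that the left side of (14) is at most $c_3^2\epsilon_n^2s_j$. Since $\sum_js_j\le2s$,
$$\|\vartheta^0-\vartheta^*\|_2\le c_3\sqrt{2s}\,\epsilon_n.\tag{15}$$

Put $\Delta=\hat\vartheta-\vartheta^0$ and $I=\mathrm{supp}(\vartheta^0)$. Let $G_n$ and $G$ be the gradients at $\hat\vartheta$ of the empirical and population risks. Since $\vartheta^0$ is feasible in Step 4, first-order optimality gives
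$$G_n^T\Delta\le2\lambda(\|\vartheta^0\|_1-\|\hat\vartheta\|_1)\le2\lambda(\|\Delta_I\|_1-\|\Delta_{I^c}\|_1).$$
By Lemma 3, $\|G_n-G\|_\infty\le\lambda$. Hence $G^T\Delta\le3\lambda\|\Delta_I\|_1\le3\lambda\sqrt s\,\|\Delta\|_2$.

We also have $G=Q(\hat\vartheta-\vartheta^*)$, where $Q$ is the population Hessian averaged along the segment from $\vartheta^*$ to $\hat\vartheta$. By orthonormality of the $Z_e$, its spectrum lies in $[m,M]$. It follows that
$$m\|\Delta\|_2\le M\|\vartheta^0-\vartheta^*\|_2+3\lambda\sqrt s.$$
Together with (15), this proves S3. ∎

## B Technical lemmas

**Lemma 1.** In the setting of Step 1 of Appendix A.2, finitely many of the vectors $\Phi(x,t)$, with $x\in H$ and $t\in\mathbb R$, positively span $\mathbb R^{p+1+q}$.

*Proof.* It suffices to show that the convex cone generated by all these vectors is the whole space. Each signed coordinate vector is then a finite nonnegative combination of them.

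A convex cone other than the whole space lies in a closed half-space through the origin. So suppose that, for all $x\in H$ and $t\in\mathbb R$,
$$\rho(x,t)\{\kappa t+h_0+h(x)\}+\sum_ea_ez_e\{\sigma(t+r)-\sigma(t+g_ez_e)\}\ge0,\tag{16}$$
where $h$ is a linear form in $x_1,\dots,x_{p-1}$. We show that $\kappa$, $h_0$, $h$ and $a$ all vanish.

*The coefficient $\kappa$.* Fix $x\in H$ with $r(x)>0$, such as a small positive multiple of $\xi$. For any $v$, the ratio $\{\sigma(t+v)-\sigma(t)\}/\sigma'(t)$ tends to $1-e^{-v}$ as $t\to\infty$ and to $e^v-1$ as $t\to-\infty$. Divide (16) by $\sigma'(t)$. The factor multiplying $\kappa t$ then has a positive limit at both ends, and all other terms stay bounded. Hence $\kappa=0$.

Now set $t=0$ and write $\psi=\sigma-1/2$, so that $\psi(v)=v/4+O(v^3)$. Then (16) becomes
$$\psi(r)\{h_0+h(x)\}+\sum_ea_ez_e\{\psi(r)-\psi(g_ez_e)\}\ge0\qquad\text{on }H.\tag{17}$$

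*The line through $\xi$.* At $x=s\xi$, the only nonzero product is $z_{e_0}=\zeta s^2$, where $\zeta\ne0$. Also $r=s\|\xi\|^2+\gamma_{e_0}\zeta s^2$. Since $\gamma_{e_0}g_{e_0}>0$, both $\psi(r)$ and $\psi(g_{e_0}z_{e_0})$ converge exponentially fast to $\frac12\mathrm{sign}(\gamma_{e_0}\zeta)$ as $s\to\pm\infty$. This is the only place where compatibility is used. The sum in (17) therefore tends to zero at both ends of the line, which forces $h(\xi)=0$.

Near $s=0$, the left side of (17) is $h_0s\|\xi\|^2/4+O(s^2)$. Hence $h_0=0$.

*Second order at the origin.* For $x\in H$, the left side of (17) at $sx$ is $s^2(\xi^Tx)h(x)/4+O(s^3)$. Thus $(\xi^Tx)h(x)\ge0$ on $H$. Replacing $x$ by $x+v\xi$ gives $(\xi^Tx+v\|\xi\|^2)h(x)\ge0$ for all real $v$. So $h$ vanishes on $H$. Since $x_1,\dots,x_{p-1}$ are coordinates on $H$, we get $h=0$.

*Third order at the origin.* The left side of (17) at $sx$ is now $s^3(\xi^Tx)\,a^Tz(x)/4+O(s^4)$. Taking both signs of $s$ shows that $a^Tz(x)=0$ whenever $\xi^Tx\ne0$. By continuity, $a^Tz$ vanishes on all of $H$. Evaluating it at $\xi^e$ gives $a_e=0$ for every $e$. ∎

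**Lemma 2.** Property (∗) of Appendix A.2 holds for a dense set of configurations $x^{ia}\in H^i$, $y\in\mathbb R^3$.

*Proof.* Fix $i$ and a $p$-tuple of labels, with repetitions allowed. The inner product of $u^i$ with the tuple of values is a linear functional of the configuration. There are finitely many such functionals. So it suffices to show that only the tuples named in (∗) give a functional that vanishes identically.

Suppose the functional vanishes identically. The entries of $u^i$ are positive, so any auxiliary value in the tuple would have a positive coefficient. Hence no auxiliary label occurs, and the tuple uses a label of some point $x^{i'a}$.

The coefficient vector of $x^{i'a}$ is nonnegative and nonzero, and it annihilates $H^{i'}$. It is therefore a positive multiple of $u^{i'}$, and all its $p$ entries are nonzero. So the tuple uses each of the $p$ labels of this point exactly once, and the coefficient vector is a permutation of $u^i$.

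The entries of both $u^i$ and $u^{i'}$ sum to one, so the multiple is one. Both vectors are strictly increasing, so the permutation is the identity and $i'=i$. ∎

**Lemma 3.** Under Conditions 1 and 2, there are $c_0,c_2>0$, depending only on $(b,K,R)$, with the following property. If $\epsilon_n\le c_0$, then with probability at least $1-\delta$,
$$\min_e\mathbb P_nZ_e^2\ge\tfrac12,\qquad\max_e\sup_{\|\vartheta\|_1\le R}\big|(\mathbb P_n-\mathrm E)[\{Y-b'(\theta_\vartheta)\}Z_e]\big|\le c_2\epsilon_n.$$

*Proof.* There are at most $p^2$ indices $e$. Since $\mathrm EZ_e^2=1$ and $Z_e^2\le K^4$, Hoeffding's inequality and a union bound give the first claim with probability at least $1-\delta/3$.

For the second claim, write $Y-b'(\theta_\vartheta)=\{Y-b'(0)\}-\{b'(\theta_\vartheta)-b'(0)\}$. The quantities $\mathrm E[e^{\pm Y}\mid X]=\exp\{b(\theta^*\pm1)-b(\theta^*)\}$ are bounded. So the variables $\{Y-b'(0)\}Z_e$ are uniformly sub-exponential. By Bernstein's inequality and a union bound, their deviations are at most a constant times $\epsilon_n$, with probability at least $1-\delta/3$.

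It remains to bound
$$D_e=\sup_{\|\vartheta\|_1\le R}\big|(\mathbb P_n-\mathrm E)[\{b'(\theta_\vartheta)-b'(0)\}Z_e]\big|.$$
Let $M$ bound $b''$ on $[-RK^2,RK^2]$. On this interval, the maps $t\mapsto\{b'(t)-b'(0)\}Z_e$ vanish at zero and are $MK^2$-Lipschitz. Let $\varepsilon$ denote independent random signs. Symmetrization and the contraction inequality (Ledoux & Talagrand 1991, Theorem 4.12) each cost a factor of two, and they give
$$\mathrm ED_e\le4MK^2R\;\mathrm E\max_f|\mathbb P_n\varepsilon Z_f|\le4MK^4R\sqrt{2\log(2p^2)/n}.$$
Changing one observation changes $D_e$ by at most $2MRK^4/n$. By the bounded differences inequality and a union bound, $\max_eD_e$ is at most a constant times $\epsilon_n$, with probability at least $1-\delta/3$. ∎
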